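\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Rot}{\mathsf R}
\newcommand{\Jh}{J_{\mathrm{hex}}}
\newcommand{\DD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Crystallization in the Planar Witsenhausen Counterexample:\\
The Exact Optimum for Cheap Control and a Flat Prior}}
\author{Claude}
\date{Autonomous unpublished manuscript}

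\begin{document}
\maketitle

\begin{abstract}
\noindent
We study Witsenhausen's counterexample in the plane, for every control
penalty \(k\) below an absolute constant. When the cost is averaged uniformly
over initial states, we prove that a sloped quantizer on the hexagonal lattice
is exactly optimal among all measurable controllers. Up to rigid motions it is
the only periodic optimum. For a wide Gaussian prior with smallest standard
deviation \(\sigma\), the optimal cost is within \(O(1/\sigma)\) of the
hexagonal one. As \(\sigma\to\infty\), every optimal controller approaches a
rigid copy of the hexagonal controller on discs of radius \(o(\sigma^{1/6})\)
around a typical state. For cheap control and wide isotropic priors, products
of scalar controllers are strictly suboptimal in every dimension \(d\ge2\),
which answers a tensorization question of Zhu in the negative. The ratio of the
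planar optimum to the best product cost tends to \(5/6\) when \(k\to0\) and
\(\sigma/\sqrt{\log(1/k)}\to\infty\).
\end{abstract}

\noindent\textbf{Keywords:} Witsenhausen counterexample; decentralized control;
vector quantization; crystallization; minimum mean-square error.

\noindent\textbf{MSC 2020:} 93E20, 49Q22, 94A34, 52C15.

\section{Introduction}

In Witsenhausen's counterexample~\cite{Wit}, one controller pays to move a
state and a second controller estimates the result through Gaussian noise.
When moving is cheap, the first controller does well to gather the state near
a few levels that the second can tell apart. On the line, the levels have a
natural order. In the plane their arrangement is itself unknown, and nothing in
the problem requires it to be regular.

Zhu~\cite{Zhu} interprets the counterexample as quantization regularized by the
minimum mean-square error (MMSE). He shows that a product of scalar optimizers
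is stationary for the vector problem, and his planar computations with an
isotropic prior return square grids. He asks whether the optimum tensorizes and
what the shape gain over the product grid is, and he mentions the hexagonal
lattice as a competitor. We determine the planar optimum for cheap control in
the limit of a wide prior. It is a hexagonal crystal, and this holds exactly at
each fixed small \(k\).

\paragraph{Contributions.}
All results assume \(0<k<k_0\), where \(k_0\) is an absolute constant that we
do not compute.
\begin{itemize}
\item \emph{Exact optimum.} For the flat prior, a hexagonal sloped quantizer is
globally optimal. No discreteness, symmetry or periodicity is assumed of its
competitors (Theorem~\ref{thm:main}(a)).
\item \emph{Gaussian priors.} For wide Gaussian priors, isotropic or not, we
find the optimal cost up to \(O(1/\sigma)\) and show that all nearly optimal
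controllers are locally close to that crystal
(Theorem~\ref{thm:main}(b),(c)).
\item \emph{Shape gain.} For wide isotropic priors, tensorization fails in
every dimension \(d\ge2\). The limiting planar cost ratio is \(5/6\)
(Corollary~\ref{cor:gain}), against \(5/(3\sqrt3)\approx0.962\) in classical
quantization.
\end{itemize}

\paragraph{Organization.}
This section states the problem and the results, and
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:hex}
constructs the hexagonal controller. Section~\ref{sec:defects} extracts levels
and defects from an arbitrary controller, and Section~\ref{sec:lower} shows
that defects raise the cost. Section~\ref{sec:gauss} deduces the main results,
and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} proves an
estimate for Gaussian mixtures.

\subsection{Formulation of the Planar Problem}

\begin{definition}[Witsenhausen problem]
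Let \(X\sim P\) and \(N\sim\mathcal N(0,I_d)\) be independent, and let \(k>0\).
For Borel maps \(f,g:\R^d\to\R^d\), put
\[
\Psi_g(y)=\E|y-g(y+N)|^2,\qquad w(x)=k^2|f(x)-x|^2+\Psi_g(f(x)).
\]
The cost of the pair is \(J(f,g)=\E\,w(X)\), and \(J^\star\) is its infimum.
The \emph{flat-prior cost} is
\[
\bar J(f,g)=\liminf_{R\to\infty}\frac1{|\Ball(0,R)|}\int_{\Ball(0,R)}w(x)\,dx,
\]
where \(\Ball(x,R)\) is the closed ball. We take \(d=2\) unless stated
otherwise.
\end{definition}

A pair is \emph{periodic} if both maps commute with the translations of some
full-rank lattice. A \emph{rigid copy} of \(f\) is \(TfT^{-1}\) for a rigid
motion \(T\), and likewise for a pair. Let \(\Lambda_r\) be the lattice
generated by \((r,0)\) and \((r/2,\sqrt3r/2)\). Its Voronoi cell \(H_r\) is a
regular hexagon of area \(\sqrt3r^2/2\), on which \(|x|^2\) has mean
\(5r^2/36\).

\begin{definition}[Hexagonal controller]
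Let \(\xi:H_r\to\R^2\) be a bounded Borel map that commutes with the twelve
symmetries of \(H_r\). The hexagonal controller with spacing \(r\) and cell map
\(\xi\) is
\[
f(v+x)=v+\xi(x)\quad(v\in\Lambda_r,\ x\in H_r),\qquad
g(z)=\frac{\int f(x)\phi(z-f(x))\,dx}{\int\phi(z-f(x))\,dx}.
\]
Here \(\phi\) is the density of \(N\). Cell boundaries are null sets and are
ignored.
\end{definition}

\subsection{Notation and Imported Facts}

The letters \(c,C\) denote positive absolute constants, which may change from
line to line. The same holds for the constants in \(O(\cdot)\) and \(\asymp\).
A subscript \(k\) allows dependence on \(k\), and \(o(1)\) refers to
\(k\to0\). We always take \(k\) small enough. Rotation by \(\theta\), of points
or of measures, is written \(\Rot_\theta\).

For a finite, compactly supported measure \(\mu\), let \(p_\mu=\mu*\phi\), let
\(g_\mu(z)=p_\mu(z)^{-1}\int y\,\phi(z-y)\,d\mu(y)\) be the posterior mean, and
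set \(\mmse(\mu)=\int\Psi_{g_\mu}\,d\mu\). The first fact consists of the
orthogonality principle and the law of total variance.

\begin{fact}[Splitting the estimation cost]\label{fact:split}
For every \(g\),
\begin{equation}\label{eq:orth}
\int\Psi_g\,d\mu=\mmse(\mu)+\int p_\mu|g-g_\mu|^2\,dz .
\end{equation}
If \(\mu=\sum_i\mu_i\), \(p_i=p_{\mu_i}\) and \(\gamma_i=g_{\mu_i}\), then
\(\mmse(\mu)=\sum_iM_i\), where
\begin{equation}\label{eq:Mi}
M_i=\mmse(\mu_i)+\frac12\sum_{j\ne i}\int
\frac{p_ip_j}{\sum_lp_l}\,|\gamma_i-\gamma_j|^2\,dz\ \ge0 .
\end{equation}
\end{fact}

\begin{fact}[Two atoms]\label{fact:two}
In any dimension, two atoms of masses \(m,m'\) at distance \(r\) have MMSE
\[
B(m,m',r)=r\sqrt{mm'}\,e^{-r^2/8}K\Bigl(\log\frac m{m'},r\Bigr),\qquad
K(\lambda,r)=\frac1{\sqrt{2\pi}}\int_\R
\frac{e^{-(t-\lambda)^2/2r^2}}{2\cosh(t/2)}\,dt .
\]
The function \(K\) is even in \(\lambda\). For \(|\lambda|\le1\le r\), the
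difference \(K-\sqrt{\pi/2}\) and its first two derivatives are \(O(r^{-2})\).
For all \(r>0\), \(B(1,1,r)\ge c\min(r^2,1)e^{-r^2/8}\).
\end{fact}

The formula for \(B\) follows from \eqref{eq:Mi} by writing
\(p_1p_2/(p_1+p_2)=\sqrt{p_1p_2}/(2\cosh(t/2))\) with \(t=\log(p_1/p_2)\), and
integrating in \(t\). The bounds can be read from the formula.

\subsection{Main Results}

Let \(L_0\) be the large root of
\begin{equation}\label{eq:L0}
3\sqrt{\pi/2}\;L_0\,e^{-L_0^2/8}=\tfrac{10}9k^2 ,
\end{equation}
so that \(L_0^2=16\log(1/k)+4\log\log(1/k)+O(1)\).

\begin{theorem}[Crystallization]\label{thm:main}
There is \(k_0>0\) such that for every \(0<k<k_0\) there is a hexagonal
controller \((f_*,g_*)\), with spacing \(L\), smooth cell map \(\xi_*\) and
flat-prior cost \(\Jh\), for which the following hold.
\begin{enumerate}
\item[\textup{(a)}] Every pair satisfies \(\bar J(f,g)\ge\Jh\). A periodic pair
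attains equality only if it agrees almost everywhere with a rigid copy of
\((f_*,g_*)\).
\item[\textup{(b)}] If \(P=\mathcal N(0,\Sigma)\) with
\(\Sigma\succeq\sigma^2I_2\) and \(\sigma\ge L\), then
\[
\Jh-\frac{5k^2L^3}{\sigma}\ \le\ J^\star\ \le\ \Jh .
\]
\item[\textup{(c)}] For such \(P\), suppose \(J(f,g)\le J^\star+\eps\). For
\(R\ge1\), define
\[
\Delta_R(x)=\inf_{T\text{ rigid}}\ \frac1{\pi R^2}\int_{\Ball(x,R)}
\min\bigl\{1,|f-Tf_*T^{-1}|\bigr\}.
\]
Then \(\E\,\Delta_R(X)^2\le C_kR^6(\eps+1/\sigma)\).
\end{enumerate}
As \(k\to0\),
\begin{equation}\label{eq:asym}
L^2=L_0^2+o(1),\qquad
\Jh=k^2\bigl(\tfrac5{36}L^2+\tfrac{10}9+o(1)\bigr),\qquad
\nabla\xi_*=k^2(I_2+o(1)).
\end{equation}
\end{theorem}

\begin{corollary}[Tensorization and shape gain]\label{cor:gain}
Let \(J_d^\star\) be the optimal cost for \(P=\mathcal N(0,\sigma^2I_d)\). If
\(k<k_0\) and \(\sigma\ge7L\), then \(J_d^\star<d\,J_1^\star\) for every
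\(d\ge2\). Moreover, \(J_2^\star/(2J_1^\star)\to5/6\) when \(k\to0\) and
\(\sigma/\sqrt{\log(1/k)}\to\infty\).
\end{corollary}

The gain exceeds the classical one because the noise fixes the distance
between levels, whereas classical quantization fixes their number.

\section{Related Work}\label{sec:related}

\paragraph{The scalar counterexample.}
Quantizing controllers go back to Witsenhausen~\cite{Wit} and to Mitter and
Sahai~\cite{MS}. Sloped steps were found numerically~\cite{LLH}, and Ajorlou
and Jadbabaie~\cite{AJ} proved local optimality of such controllers in a
large-variance regime. Wu and Verd\'u~\cite{WV} introduced the transport
formulation. Recently, Lu and Li~\cite{LL} determined when linear control is
optimal. Quartz, Shevchenko, De Sterck and Liu~\cite{QSDL} certified the
optimal cost, and the steps near the origin, at \(k=1/5\), \(\sigma=5\). They
use overlap terms like those in \eqref{eq:Mi} and bound the spacing of low-risk
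actions, as we do in \S\ref{sec:levels}. Their global comparison depends on the
order of the real line.

\paragraph{The vector counterexample.}
Grover, Park and Sahai~\cite{GPS} proved that linear and lattice strategies
come within a constant factor of the optimum, and they studied the hexagonal
lattice in the plane. Grover, Wagner and Sahai~\cite{GWS} tightened the bounds
in the limit of infinite dimension. Zhu~\cite{Zhu} derived the stationarity
conditions of the finite-level vector problem and raised the questions treated
here. These works do not identify a nonlinear optimum in any dimension
\(d\ge2\).

\paragraph{Quantization and crystallization.}
Hexagons are asymptotically optimal in planar quantization~\cite{FT,New}.
Exact crystallization is known for sticky discs~\cite{HR}, for classes of
two-body and three-body potentials~\cite{Th,EL}, and for transport energies
with a penalty on the mass of each atom~\cite{BPT,BC}. We take two ideas from
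this literature. Lemma~\ref{lem:pack} uses the dissection from the proof of
Thue's theorem in \cite{Hal}, which goes back to Rogers.
Lemma~\ref{lem:avg} follows Theil's idea~\cite{Th} of redistributing
long-range terms over nearest-neighbour bonds and charging the errors to strain
and defects. Those theorems do not apply here, because our unknown is an
arbitrary map and the MMSE couples all levels, masses and within-cell
distributions at once.

\section{Construction of the Hexagonal Controller}\label{sec:hex}

\subsection{An Expansion of the Estimation Cost}

In this subsection \(L\) is any number in \([L_0-1,L_0+1]\), so that
\(e^{-L^2/16}=ke^{O(L)}\). Put \(\rho=kL_0^2\). A \emph{profile} is a measure
on \(\Ball(0,\rho)\) with barycenter \(0\) and mass in \((0,2L^2]\). For
differences of profiles we use the norm
\[
\|h\|=\sup\Bigl\{\int\chi\,dh:\ |\chi|\le1,\ \operatorname{Lip}\chi\le1/\rho\Bigr\}.
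\]
A \emph{configuration} is a family of \emph{levels} \(y_i\), with
\(r_{ij}=|y_i-y_j|\ge L-2\) for \(i\ne j\), together with profiles \(\nu_i\) of
masses \(m_i\). The \emph{cluster} \(\mu_i\) is \(\nu_i\) translated by
\(y_i\), and \(M_i\) is given by \eqref{eq:Mi}.

Fix \(i\) and let \(S_n=\{j:r_{ij}^2\le(n+\frac12)L^2\}\). We call
\(j\in S_1\setminus\{i\}\) a \emph{neighbour} of \(i\), write \(j\sim i\), and
call the pair a \emph{bond}. Let \(M_i^{(n)}\) be the value of \(M_i\) after
all clusters outside \(S_n\) are deleted. Define
\[
\Phi_i^{(1)}=M_i^{(1)}-\int|\xi|^2d\nu_i-\frac12\sum_{j\sim i}B(m_i,m_j,r_{ij}),
\qquad \Phi_i^{(n)}=M_i^{(n)}-M_i^{(n-1)}\quad(n\ge2).
\]
These quantities are invariant under isometries. The fraction in \eqref{eq:Mi}
is at most \(\sqrt{p_ip_j}\), so dominated convergence gives
\begin{equation}\label{eq:expand}
M_i=\int|\xi|^2d\nu_i+\frac12\sum_{j\sim i}B(m_i,m_j,r_{ij})
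+\sum_{n\ge1}\Phi_i^{(n)} .
\end{equation}
Write
\[
\eps_n=k^{2+n/2}e^{CnL}.
\]
Since \(C\) may increase from line to line, \(\eps_n\) absorbs factors
\(e^{O(nL)}\). For small \(k\) we have \(\sum_n\eps_n\le k^{9/4}\).

\begin{lemma}[Remainder bounds]\label{lem:rem}
Every configuration satisfies \(|\Phi_i^{(n)}|\le\eps_n\). Let the levels and
profiles with \(j\in S_n\) move along
\[
y_j+tu_j,\qquad \Rot_{t\theta_j}(\nu_j+th_j),\qquad 0\le t\le1,
\]
where \(|u_j|+|\theta_j|+\|h_j\|\le\delta\). Suppose that they remain a
configuration with masses at least \(1\), and that \(S_1,\dots,S_n\) do not
change. Then the first and second derivatives of \(\Phi_i^{(n)}\) in \(t\) are
bounded by \(\delta\eps_n\) and \(\delta^2\eps_n\). The first derivative at
\(t=0\) is linear in \((u,\theta,h)\).
\end{lemma}

The proof is in Appendix~\ref{app}.

Let \(F(r,\nu)\) be the value of \(M_i\) for the \emph{crystal} with levels
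\(\Lambda_r\) and all profiles equal to \(\nu\). Let \(\mu\) be the sum of its
clusters. If \(g\) commutes with \(\Lambda_r\), folding the \(z\)-integral onto
\(H_r\) turns Fact~\ref{fact:split} into
\begin{equation}\label{eq:fold}
\int\Psi_g\,d\nu=F(r,\nu)+\int_{H_r}p_\mu|g-g_\mu|^2 .
\end{equation}
Hence the flat-prior cost of a hexagonal controller with \(|\xi|\le\rho\) is
\begin{equation}\label{eq:cell}
\frac1{|H_r|}\Bigl(k^2\int_{H_r}|x-\xi(x)|^2dx+F(r,\nu)\Bigr),
\qquad \nu=\xi_\#(dx|_{H_r}).
\end{equation}

\subsection{The Cell Problem}

\begin{proposition}[The best hexagonal controller]\label{prop:cell}
The cost \eqref{eq:cell} has a minimizer \((L,\xi_*)\) subject to
\(|r-L_0|\le1\) and \(|\xi|\le\rho\). It and its value \(\Jh\) satisfy
\eqref{eq:asym}. Let \(g_*\) be its second controller and \(\Psi_*=\Psi_{g_*}\).
The map \(\xi_*\) extends smoothly and symmetrically to \(|x|\le L\), and for
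such \(x\) and \(|\xi|\le\rho\),
\begin{equation}\label{eq:best}
k^2|x-\xi|^2+\Psi_*(\xi)\ \ge\ w_*(x)+\tfrac12|\xi-\xi_*(x)|^2 ,
\end{equation}
with equality at \(\xi=\xi_*(x)\). Here
\begin{equation}\label{eq:wstar}
w_*(x)=k^2|x|^2+\Psi_*(0)+\omega(x),\qquad \Psi_*(0)=O(k^2),
\end{equation}
and \(\omega\) has the symmetries of the hexagon, with \(\omega(0)=0\),
\(\nabla\omega(0)=0\) and \(|\nabla^2\omega|\le Ck^4\).
\end{proposition}

\begin{proof}
\emph{Step 1: existence.} Replace the graph of \(\xi\) by any symmetric measure
on \(H_r\times\Ball(0,\rho)\) whose first marginal is Lebesgue measure. After
rescaling \(H_r\) to \(H_1\), the pairs of a spacing and such a measure form a
compact set on which the cost is continuous. Choose a minimizer, with spacing
\(L\) and posterior mean \(g_*\).

\emph{Step 2: the best response.} We have
\(g_*=\sum_{v\in\Lambda_L}\pi_v\gamma_v\), where \(|\gamma_v-v|\le\rho\) and
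\(\pi_v=p_v/\sum_lp_l\le\sqrt{p_v/p_0}\). Therefore
\[
\int(|g_*|+|g_*|^2)\,\phi(z)e^{2|z|}dz
\le C\rho+\sum_{v\ne0}e^{-|v|^2/8+C|v|}=o(1).
\]
On the unit disc, \(y\mapsto\phi(z-y)\) and its first two derivatives are at
most \(C\phi(z)e^{2|z|}\). So the smooth function \(\Psi_*\) equals
\(|y|^2+o(1)\) in \(C^2\) on that disc. By symmetry,
\(\nabla\Psi_*(0)=0\).

The left side of \eqref{eq:best} is thus strongly convex in \(\xi\). Its
minimizer \(\xi_*(x)\) has size \(O(k^2L)<\rho\) and solves
\(2k^2(x-\xi)=\nabla\Psi_*(\xi)\). Let \(w_*(x)\) be the minimum value. This
gives \eqref{eq:best} and \(\nabla\xi_*=k^2(I_2+o(1))\). Since
\(\nabla\omega=-2k^2\xi_*\), it also gives the claims about \(\omega\). The
minimizing measure lies on the graph of \(\xi_*\), because otherwise that graph
would cost strictly less with the same \(g_*\).

\emph{Step 3: the spacing.} The minimum of \(k^2|x-\xi|^2+|\xi|^2\) over
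\(\xi\) is \(k^2|x|^2/(1+k^2)\). Put \(t=(r^2-L_0^2)/8\). By \eqref{eq:expand},
Lemma~\ref{lem:rem} and \eqref{eq:L0}, the least cost at spacing \(r\) is
\[
\tfrac5{36}k^2r^2+3B(1,1,r)+O(k^{9/4})
=\tfrac5{36}k^2L_0^2+\tfrac{10}9k^2\bigl(t+(1+o(1))e^{-t}\bigr)+O(k^{9/4}),
\]
uniformly in \(|r-L_0|\le1\). The minimizer therefore has \(t=o(1)\), which
proves \eqref{eq:asym}. Finally, \(\Jh\) is the mean of \(w_*\) over \(H_L\),
so \(\Psi_*(0)=O(k^2)\).
\end{proof}

From now on \(L\) is this spacing, \(\nu_*\) is the profile of \(\xi_*\), and
\(m_*=|H_L|\). Put \(B_*=B(m_*,m_*,L)\) and
\(B_*'=\partial_rB(m_*,m_*,L)\). Then
\begin{equation}\label{eq:scales}
k^2\asymp Le^{-L^2/8},\qquad B_*\asymp k^2L^2,\qquad
B_*'=-(\tfrac14+o(1))LB_* .
\end{equation}

\subsection{The First Variation}

Let \(|s|\le1\), let \(\nu\) be a profile of mass \(m\ge1\), and put
\(h=\nu-\nu_*\). Write \(\Phi^{(n)}(s,h)\) for the value of \(\Phi_i^{(n)}\) on
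the crystal \((\Lambda_{L+s},\nu)\). Denote its first-order Taylor polynomial
at \((0,0)\) by
\[
T_n(s,h)=\Phi_*^{(n)}+\alpha_ns+\lambda_n(h).
\]
By Lemma~\ref{lem:rem}, each of its three terms is bounded by \(\eps_n\). Also
let
\[
\Gamma(r)=\int_{H_r}(w_*-\Jh)\,dx,\qquad\text{so that}\qquad
\Gamma(L)=0,\quad\Gamma'(L)=O(k^2L^3).
\]

\begin{lemma}[Balance of first variations]\label{lem:first}
For such \(s\) and \(\nu\),
\begin{equation}\label{eq:first}
\int|\xi|^2d\nu+3B_*\frac m{m_*}+3B_*'s+\sum_nT_n(s,h)
=\int\Psi_*\,d\nu-\Gamma'(L)\,s .
\end{equation}
\end{lemma}

\begin{proof}
We first claim that \(|\Phi^{(n)}-T_n|\le\eps_n(|s|+\|h\|)^2\). Squared lengths
in \(\Lambda_L\) are integer multiples of \(L^2\). So if \(|s|\le e^{-nL}\),
the sets \(S_1,\dots,S_n\) do not change under the dilation, and Taylor's
theorem applies. If \(|s|>e^{-nL}\), the claim follows from
\(|\Phi^{(n)}|+|T_n|\le\eps_n\). By \eqref{eq:expand}, the left side of
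\eqref{eq:first} therefore equals \(F(L+s,\nu)+O_k((|s|+\|h\|)^2)\).

Apply \eqref{eq:fold} with \(g=g_*\) and the profile \(\nu_*+th\). The
posterior mean changes by \(O_k(t)\) on \(H_L\), so
\(F(L,\nu_*+th)=\int\Psi_*\,d(\nu_*+th)+O_k(t^2)\). Hence the left side of
\eqref{eq:first} is \(\int\Psi_*\,d\nu+\alpha s\) for some number \(\alpha\).

Now use the cell map \(\xi_*\) on \(H_{L+s}\). Its profile has
\(\|h\|=O_k(|s|)\). Its cost per cell exceeds \(\Jh|H_{L+s}|\) by
\(\Gamma(L+s)+\alpha s+O_k(s^2)\). By Proposition~\ref{prop:cell} this is
nonnegative for small \(s\) of either sign. Thus \(\alpha=-\Gamma'(L)\).
\end{proof}

\section{Levels and Defects of an Arbitrary Controller}\label{sec:defects}

\subsection{Extracting the Levels}\label{sec:levels}

Fix any pair \((f,g)\) and a bounded Borel set \(\Omega\). Put
\[
\bar w=0.36\,k^2L^2,\qquad A=\{x\in\Omega:w(x)\le\bar w\},\qquad
\ell=L-L^{-1/2}.
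\]
For distinct \(y,y'\in f(A)\), identity \eqref{eq:orth} gives
\(B(1,1,|y-y'|)\le\Psi_g(y)+\Psi_g(y')\le k^2L^2\). By Fact~\ref{fact:two} and
\eqref{eq:scales},
\begin{equation}\label{eq:gap}
|y-y'|\le CkL\qquad\text{or}\qquad |y-y'|\ge L-C\frac{\log L}L .
\end{equation}
The bounded set \(f(A)\) therefore splits into finitely many classes of
diameter at most \(CkL\le\rho\). Let \(A_i\subset A\) be their preimages, and
discard those of measure zero. Let \(\mu_i=f_\#(dx|_{A_i})\), let \(y_i\) be
its barycenter, and let \(\nu_i\) be its translate by \(-y_i\). Then
\[
r_{ij}\ge\ell,\qquad A_i\subset\Ball(y_i,0.61L),
\]
so we have a configuration. Fact~\ref{fact:split} gives
\begin{equation}\label{eq:start}
\int_Aw\ \ge\ \sum_i\Bigl(k^2\int_{A_i}|f(x)-x|^2dx+M_i\Bigr).
\end{equation}
Let \(V_i\) be the intersection of the Voronoi cell of \(y_i\) with
\(\Ball(y_i,0.59L)\), and let \(\tau_i=|A_i\triangle V_i|\).

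Call \(i\) \emph{regular} if at least six other levels lie within \(L+1\) of
\(y_i\). Any two of them subtend an angle of at least \(\pi/3-C/L\) at \(y_i\).
So there are exactly six, and they lie within \(O(1)\) of the vertices of a
regular hexagon of radius \(L\) centered at \(y_i\). Separation then puts every
other level at distance at least \(\sqrt3L-O(1)\) from \(y_i\). Thus these six
are the neighbours of \(i\). Since \(1/\sqrt3<0.59\), the set \(V_i\) is the
whole Voronoi cell.

\begin{lemma}[Packing bound]\label{lem:pack}
The integral \(\int_{V_i}(|x-y_i|^2-\frac5{36}\ell^2)\,dx\) is nonnegative. If
\(i\) is not regular, it is at least \(cL^3\).
\end{lemma}

\begin{proof}
Put \(a=\ell/\sqrt3\). The integrand is positive outside \(\Ball(y_i,a)\), so
we restrict to that disc. Each level with \(r_{ij}<2a\) cuts a cap from it. The
caps have disjoint interiors, since three points at mutual distances at least
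\(\ell\) cannot lie in an open disc of radius \(a\).

What remains is a union of circular sectors and isosceles triangles with apex
\(y_i\). The triangle of \(j\) has apex angle
\(\psi=2\arccos(r_{ij}/2a)\le\pi/3\) and contributes
\(\frac1{12}a^4\sin\psi\,(\cos\psi-\frac12)\ge0\). A sector of angle \(\psi\)
contributes \(a^4\psi/24\). If \(r_{ij}>L+1\), then \(\psi\le\pi/3-c/L\), and
the triangle contributes at least \(cL^3\psi\). When \(i\) is not regular, such
triangles and the sectors have total angle at least \(\pi/3\).
\end{proof}

\subsection{Defects and Local Rigidity}

Identify \(\R^2\) with \(\mathbb C\). Give each regular level the orientation
\begin{equation}\label{eq:theta}
\theta_i=\tfrac16\arg\sum_{j\sim i}(y_j-y_i)^6\pmod{\pi/3}.
\end{equation}
By the symmetry of \(\xi_*\), nothing below depends on the representative. For
regular \(i\) and \(j\sim i\), set
\begin{gather*}
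s_{ij}=r_{ij}-L\in[-L^{-1/2},1],\qquad
\bar s_i=\tfrac16\sum_{j\sim i}s_{ij},\qquad
\hat\nu_i=\Rot_{-\theta_i}\nu_i,\qquad h_i=\hat\nu_i-\nu_*,\\
\eta_i=\int_{A_i}\bigl|\Rot_{-\theta_i}(f(x)-y_i)
-\xi_*\bigl(\Rot_{-\theta_i}(x-y_i)\bigr)\bigr|^2dx .
\end{gather*}
Call \(i\) \emph{good} if it is regular and \(\tau_i\le L^{3/2}\), and
\emph{bad} otherwise. Its \emph{defect} is
\[
D_i=\sum_{j\sim i}s_{ij}^2+\frac{\tau_i^2}{L^3}+\frac{\eta_i}{k^2L^3}
\quad(i\text{ good}),\qquad D_i=1\quad(i\text{ bad}).
\]
Put \(\DD=\sum_iD_i\) and \(\bar D_i=D_i+\sum_{j\sim i}D_j\). For \(n\ge1\),
let \(E_i=E_i(n)\) be the sum of \(D_j\) over all \(j\) with
\(r_{ij}\le20nL\). By separation,
\begin{equation}\label{eq:count}
\sum_i\bar D_i\le C\DD,\qquad\sum_iE_i\le Cn^2\DD .
\end{equation}
Let \(\mathcal H_N\) be the set of points of \(\Lambda_L\) at graph distance at
most \(N\) from the origin.

\begin{lemma}[Local rigidity]\label{lem:rigid}
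\textup{(i)} Let \(i\) be good. The vectors \(\Rot_{-\theta_i}(y_j-y_i)\),
\(j\sim i\), differ from the six shortest vectors of \(\Lambda_L\) by at most
\(C\min(1,\bar D_i^{1/2})\). Moreover,
\begin{equation}\label{eq:shape}
|A_i\triangle(y_i+\Rot_{\theta_i}H_L)|\le CL^{3/2}\min(1,\bar D_i^{1/2}),
\qquad\|h_i\|\le CL^2\bar D_i^{1/2}.
\end{equation}
\textup{(ii)} Suppose \(n^4E_i\le c\), for a small absolute \(c\). Then there
is a \emph{chart} \(v\mapsto i(v)\) from \(\mathcal H_{8n}\) to good levels,
preserving bonds, such that
\[
\Rot_{-\theta_i}(y_{i(v)}-y_i)=v+u_v,\qquad
\theta_{i(v)}\equiv\theta_i+\vartheta_v,\qquad
|u_v|+|\vartheta_v|\le Cn^2E_i^{1/2}.
\]
The chart contains every level within \(6nL\) of \(y_i\).
\end{lemma}

\begin{proof}
(i) The bound \(O(1)\) was noted above, and it suffices if \(\bar D_i\ge1\).
Otherwise all neighbours of \(i\) are good. Consecutive neighbours form bonds,
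so the six triangles around \(y_i\) have sides \(L+O(\bar D_i^{1/2})\) and
angles \(\pi/3+O(\bar D_i^{1/2}/L)\). By \eqref{eq:theta}, each bond direction
at \(i\) equals \(\theta_i+O(\bar D_i^{1/2}/L)\) modulo \(\pi/3\). This proves
the first claim.

It follows that \(V_i\) differs from \(y_i+\Rot_{\theta_i}H_L\) by a set of
area at most \(CL\min(1,\bar D_i^{1/2})\). Adding \(\tau_i\) gives the first
bound in \eqref{eq:shape}. By Cauchy--Schwarz, \(\|h_i\|\) is at most that
bound plus \(\rho^{-1}(m_i\eta_i)^{1/2}\), which gives the second.

(ii) All levels within \(20nL\) of \(y_i\) are good, because \(E_i<1\). Follow
a shortest lattice path from \(0\) to \(v\), using (i) at each step to select
the next level. Consecutive orientations differ by \(O(E_i^{1/2}/L)\), since
both are aligned with the common bond. After at most \(8n\) steps the angular
error is \(O(nE_i^{1/2}/L)\) and the position error is \(O(n^2E_i^{1/2})\).
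The latter is below \(1\), so separation makes \(i(v)\) independent of the
path. Every point within \(6nL\) of \(y_i\) lies within \(L/\sqrt3+1<\ell\) of
a level of the chart, which leaves no room for another level.
\end{proof}

\section{The Crystallization Inequality}\label{sec:lower}

\subsection{Averaging the Many-Body Terms}

The remainders in \eqref{eq:expand} are small, but they change to first order
under a deformation, and the gain we will obtain is of second order. An exact
result therefore requires their linear parts. The next lemma shows that, once
summed over levels, these are the same as for a uniform deformation of the
crystal.

\begin{lemma}[Averaging]\label{lem:avg}
For every \(n\ge1\),
\[
\Bigl|\sum_{i\text{ good}}\bigl(\Phi_i^{(n)}-T_n(\bar s_i,h_i)\bigr)\Bigr|
\le\eps_n\DD .
\]
\end{lemma}

\begin{proof}
Call \(i\) \emph{deep} if \(E_i\le e^{-nL}\), and \emph{very deep} if every
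level within \(6nL\) of \(y_i\) is deep. Deep levels have charts. By
\eqref{eq:count}, at most \(Cn^4e^{nL}\DD\) levels fail to be very deep. We may
therefore ignore terms of size \(\eps_n\) attached to such levels. In
particular, we may restrict the sum to deep \(i\).

\emph{Step 1: Taylor expansion.} Let \(i\) be deep, and work in its chart. Join
the reference crystal to the given configuration by the path
\(v+tu_v\), \(\Rot_{t\vartheta_v}(\nu_*+th_{i(v)})\). Here \(h_{i(v)}\) is
formed with the representative \(\theta_i+\vartheta_v\). Since
\(|u_v|\le Cn^2e^{-nL/2}\), the sets \(S_1,\dots,S_n\) are constant along the
path. They lie in \(\mathcal H_{2n}\). Lemmas~\ref{lem:rem} and~\ref{lem:rigid}
give
\[
\Phi_i^{(n)}=\Phi_*^{(n)}+\mathcal L(u,\vartheta)
+\sum_v\lambda_{n,v}(h_{i(v)})+O(\eps_nE_i).
\]
The linear forms \(\mathcal L\) and \(\lambda_{n,v}\) do not depend on \(i\),
are bounded by \(\eps_n\), and satisfy \(\sum_v\lambda_{n,v}=\lambda_n\).

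\emph{Step 2: from displacements to bond lengths.} By \eqref{eq:theta},
\(\vartheta_v\) is a smooth function of \(u\), with bounded first and second
derivatives. Hence
\(\mathcal L(u,\vartheta)=\widetilde{\mathcal L}(u)+O(\eps_nE_i)\), where
\(\widetilde{\mathcal L}\) is the differential at \(u=0\) of the value of
\(\Phi^{(n)}\) for levels \(v+u_v\) and profiles
\(\Rot_{\vartheta_v(u)}\nu_*\). That value is invariant under rigid motions. So
\(\widetilde{\mathcal L}\) vanishes on infinitesimal rigid motions and is
invariant under rotation of the lattice by \(\pi/3\).

For a bond \(b=\{v,v'\}\) of \(\mathcal H_{4n}\), let
\(\dot s_b(u)=(u_v-u_{v'})\cdot(v-v')/L\) be its linearized stretch. Subtract an
infinitesimal rigid motion so that \(u_0=0\) and the displacement of one
neighbour of \(0\) is radial. In a lattice triangle, the displacements of two
vertices and the stretches of the other two sides determine the displacement of
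the third vertex, linearly and with bounded coefficients. Every vertex is
reached by a chain of \(O(n)\) triangles. Thus \(u\) is a linear function of
the stretches with coefficients at most \(C^n\), and
\[
\widetilde{\mathcal L}(u)=\sum_b\beta_b\,\dot s_b(u),\qquad|\beta_b|\le\eps_n .
\]
By averaging over the six rotations we may take \(\beta\) to be rotation
invariant. The dilation \(u_v=v/L\) shows that \(\sum_b\beta_b=\alpha_n\). So
the coefficients of the bonds in each of the three directions sum to
\(\alpha_n/3\). The actual stretch \(s_{i(b)}\) of the image of \(b\) equals
\(\dot s_b(u)+O(n^4E_i)\). Therefore
\begin{equation}\label{eq:linear}
\Phi_i^{(n)}=\Phi_*^{(n)}+\sum_b\beta_b\,s_{i(b)}
+\sum_v\lambda_{n,v}(h_{i(v)})+O(\eps_nE_i).
\end{equation}

\emph{Step 3: summation.} Sum \eqref{eq:linear} over deep \(i\). The errors
total at most \(\eps_n\DD\), by \eqref{eq:count}. Let \(j\) be very deep, and
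consider the levels \(i\) with \(j\in i(\mathcal H_{4n})\). By rotation
invariance we may take each \(\theta_i\) close to \(\theta_j\). On
\(\mathcal H_{4n}\), their charts are then translates of the chart of \(j\). As
\(i\) varies, \(j\) occupies each position of \(\mathcal H_{4n}\) exactly once.

Consequently, the terms containing \(h_j\) add up to \(\lambda_n(h_j)\), and
each bond at \(j\) receives the total coefficient \(\alpha_n/3\). The same is
true in \(\sum_iT_n(\bar s_i,h_i)\), where a bond receives \(\alpha_n/6\) from
each endpoint. All unmatched terms are attached to levels that are not very
deep, and they total at most \(\eps_n\) at each such level.
\end{proof}

\subsection{The Estimation Term}

\begin{proposition}[Lower bound on estimation]\label{prop:est}
\[
\sum_iM_i\ \ge\ \sum_{i\text{ good}}\Bigl(\int\Psi_*\,d\hat\nu_i
-\Gamma'(L)\bar s_i+ck^2L^3\sum_{j\sim i}s_{ij}^2\Bigr)-Ck^2L^{5/2}\DD .
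\]
\end{proposition}

\begin{proof}
For good \(i\), put \(\zeta_i=m_i/m_*-1\). By \eqref{eq:shape},
\(\zeta_i^2\le CL^{-1}\min(1,\bar D_i)\).

Let \(i\sim j\) both be good, and write \(s=s_{ij}\). By Fact~\ref{fact:two},
\[
t:=\log\frac{B(m_i,m_j,L+s)}{B_*}
=\frac{\zeta_i+\zeta_j}2+\frac{B_*'}{B_*}s+O(s^2+\zeta_i^2+\zeta_j^2).
\]
By \eqref{eq:scales}, \(|t|\le L\) and
\(t^2\ge cL^2s^2-C(\zeta_i^2+\zeta_j^2)\). The inequality
\(e^t\ge1+t+t^2/(2+|t|)\) now gives
\[
B(m_i,m_j,L+s)\ge B_*\Bigl(1+\frac{\zeta_i+\zeta_j}2\Bigr)+B_*'s
+ck^2L^3s^2-Ck^2L(\bar D_i+\bar D_j).
\]
If \(i\) is good and \(j\sim i\) is bad, we use \(-L^{-1/2}\le s\le1\) and
\(-B_*'\asymp k^2L^3\). For small \(c\), these give
\[
B(m_i,m_j,L+s)\ge0\ge B_*(1+\zeta_i)+B_*'s+ck^2L^3s^2-Ck^2L^{5/2}D_j .
\]
Summing over bonds and using \eqref{eq:count},
\[
\frac12\sum_{i\text{ good}}\sum_{j\sim i}B(m_i,m_j,r_{ij})\ge
\sum_{i\text{ good}}\Bigl(3B_*\frac{m_i}{m_*}+3B_*'\bar s_i
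+ck^2L^3\sum_{j\sim i}s_{ij}^2\Bigr)-Ck^2L^{5/2}\DD .
\]
Drop \(M_i\ge0\) for bad \(i\), and use \eqref{eq:expand} for good \(i\).
Lemma~\ref{lem:avg} replaces each \(\Phi_i^{(n)}\) by \(T_n(\bar s_i,h_i)\),
with total error at most \(k^{9/4}\DD\). Lemma~\ref{lem:first}, applied with
\(s=\bar s_i\) and \(\nu=\hat\nu_i\), finishes the proof.
\end{proof}

\subsection{The Transport Term}

Let \(\Omega^+\) be the \(2L\)-neighbourhood of \(\Omega\). It contains every
\(V_i\). Put \(W=\Omega^+\setminus(A\cap\bigcup_iV_i)\).

\begin{theorem}[Crystallization inequality]\label{thm:core}
For every pair \((f,g)\) and every bounded Borel set \(\Omega\),
\[
\int_\Omega(w-\Jh)\,dx\ \ge\ ck^2L^3\DD+ck^2L^2|W|
-k^2L^2|\Omega^+\setminus\Omega| .
\]
\end{theorem}

\begin{proof}
Put \(w_i(x)=k^2|x-y_i|^2+\Psi_*(0)+\omega_i(x)\), where
\(\omega_i(x)=\omega(\Rot_{-\theta_i}(x-y_i))\) for good \(i\) and
\(\omega_i=0\) for bad \(i\).

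\emph{Step 1: minimizing within clusters.} Insert Proposition~\ref{prop:est}
in \eqref{eq:start}. For good \(i\), apply \eqref{eq:best}. For bad \(i\), use
\(k^2|f(x)-x|^2\ge w_i(x)-Ck^2\) on \(A_i\). This yields
\begin{equation}\label{eq:step1}
\int_Aw\ge\sum_i\int_{A_i}w_i+\sum_{i\text{ good}}
\Bigl(\frac{\eta_i}2-\Gamma'(L)\bar s_i+ck^2L^3\sum_{j\sim i}s_{ij}^2\Bigr)
-Ck^2L^{5/2}\DD .
\end{equation}

\emph{Step 2: passing to Voronoi cells.} On \(\Omega^+\), write
\[
\sum_i(\mathbf 1_{A_i}-\mathbf 1_{V_i})(w_i-\Jh)
+(\bar w-\Jh)\mathbf 1_{\Omega^+\setminus A}=q_0+q_1,
\qquad q_1=\sum_i(\mathbf 1_{A_i}-\mathbf 1_{V_i})\,\omega_i .
\]
Both \(q_0\) and \(q_1\) vanish on \(A_i\cap V_i\). Since
\(\frac5{36}<0.59^2<0.36\), we have \(q_0\ge ck^2L^2\) on \(W\). If
\(x\in A_j\cap V_i\) with \(j\ne i\), then \(r_{ij}\le1.2L\), so \(j\sim i\).
In that case \(q_0(x)=2k^2r_{ij}d_{ij}(x)\), where \(d_{ij}\) is the distance
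to the bisector of \(y_i\) and \(y_j\).

So on \(A_i\triangle V_i\subset\Ball(y_i,L)\) we have
\(q_0\ge ck^2L\min(L,\min_{j\sim i}d_{ij})\). The part of that disc where this
minimum is at most \(t\) has area at most \(CLt\). Taking \(t=\tau_i/(2CL)\)
gives \(\int_{A_i\triangle V_i}q_0\ge ck^2\tau_i^2\). Almost every point lies
in at most two of the sets \(A_i\triangle V_i\). Hence
\[
\int q_0\ge ck^2\sum_i\tau_i^2+ck^2L^2|W| .
\]

We turn to \(q_1\), which is \(O(k^4L^2)\) everywhere. Thus \(|q_1|\le q_0/2\)
on \(W\). The sets \(A_j\cap V_i\) with \(i\) or \(j\) bad contribute
\(O(k^4L^4\DD)\) in total. Suppose that \(i\sim j\) are both good. Replace
\(\theta_i\) and \(\theta_j\) by the direction of their bond. By
Lemma~\ref{lem:rigid}(i), this changes \(\omega_i\) and \(\omega_j\) by at most
\(Ck^4L(\bar D_i+\bar D_j)^{1/2}\). After the change, reflection in the
bisector exchanges the two functions. Therefore, on \(A_j\cap V_i\),
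\[
|q_1|=|\omega_j-\omega_i|\le Ck^4L\,d_{ij}+Ck^4L(\bar D_i+\bar D_j)^{1/2}.
\]
The first term is at most \(q_0/2\). The second is integrated over an area of
at most \(\tau_i\le L^{3/2}D_i^{1/2}\). Altogether,
\begin{equation}\label{eq:step2}
\int(q_0+q_1)\ge ck^2\sum_i\tau_i^2+ck^2L^2|W|-Ck^4L^4\DD .
\end{equation}

\emph{Step 3: the cost of a Voronoi cell.} Let \(i\) be good. In its frame the
neighbours are at \(v+u_v\), where \(v\) runs over the six shortest lattice
vectors. Let \(V(u)\) be the cell they define, and consider
\(u\mapsto\int_{V(u)}(w_*-\Jh)\). This function vanishes at \(u=0\). By
\eqref{eq:wstar}, \((w_*(Lx)-\Jh)/(k^2L^2)\) is bounded in \(C^2\) on the unit
disc. The vertices of \(V(u)/L\) are smooth functions of \(u/L\). So the
Hessian in \(u\) is \(O(k^2L^2)\).

Symmetry and a dilation show that the gradient in \(u_v\) at \(u=0\) is
\(\Gamma'(L)v/(6L)\). The bond to \(v+u_v\) has stretch
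\(u_v\cdot v/L+O(|u_v|^2/L)\). By Lemma~\ref{lem:rigid}(i),
\begin{equation}\label{eq:step3}
\int_{V_i}(w_i-\Jh)\ge\Gamma'(L)\bar s_i-Ck^2L^2\bar D_i\qquad(i\text{ good}).
\end{equation}
Since \(\Jh=\frac5{36}k^2\ell^2+O(k^2L^{1/2})\), Lemma~\ref{lem:pack} gives
\begin{equation}\label{eq:step3b}
\int_{V_i}(w_i-\Jh)\ge ck^2L^3\,\mathbf 1\{i\text{ not regular}\}-Ck^2L^{5/2}
\qquad(i\text{ bad}).
\end{equation}

\emph{Conclusion.} Combine \eqref{eq:step1}--\eqref{eq:step3b}. The terms
\(\Gamma'(L)\bar s_i\) cancel. Each good level contributes at least
\(ck^2L^3D_i\). So does each bad level, since it is either not regular or has
\(\tau_i^2>L^3\). The errors total \(O(k^2L^{5/2}\DD)\) and are absorbed when
\(k\) is small. Hence
\[
\int_A(w-\Jh)+(\bar w-\Jh)|\Omega^+\setminus A|\ge ck^2L^3\DD+ck^2L^2|W| .
\]
It remains to use \(w\ge\bar w\) on \(\Omega\setminus A\) and
\(\bar w-\Jh\le k^2L^2\).
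\end{proof}

\section{Gaussian Priors and the Shape Gain}\label{sec:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The asymptotics were proved in Proposition~\ref{prop:cell}. We first show that
for every bounded Borel set \(\Omega\) and every \(R\ge1\),
\begin{equation}\label{eq:window}
\int_\Omega(w-\Jh)\ \ge\ c_kR^{-6}\int_\Omega\Delta_R^2
-k^2L^2|\Omega^+\setminus\Omega| .
\end{equation}
Take \(n=\lceil R/L\rceil+1\). We claim that \(\Delta_R(x)^2\le C_kn^4E_i\) for
\(x\in V_i\). Since \(\Delta_R\le1\), we may assume that
Lemma~\ref{lem:rigid}(ii) applies. Let \(T=y_i+\Rot_{\theta_i}\). The disc
\(\Ball(x,R)\) is covered by \(O(R^2)\) hexagons \(T(v+H_L)\) with
\(v\in\mathcal H_{4n}\). By Lemma~\ref{lem:rigid}, each differs from
\(A_{i(v)}\) by a set of area at most \(C_kn^2E_i^{1/2}\). On the common part,
the integral of \(|f-Tf_*T^{-1}|\) obeys the same bound, by the estimates for
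\(u_v\) and \(\vartheta_v\) and the definition of \(\eta_{i(v)}\). This proves
the claim.

The points of \(\Omega\) outside every \(V_i\) lie in \(W\). By
\eqref{eq:count}, \(\int_\Omega\Delta_R^2\le C_kR^6\DD+|W|\). Now
Theorem~\ref{thm:core} gives \eqref{eq:window}.

\emph{(a)} Taking large discs in \eqref{eq:window} gives \(\bar J\ge\Jh\).
Suppose a periodic pair attains equality. Then each \(\Delta_R\) is periodic
and continuous and has mean square zero, so it vanishes. Rigid motions modulo
the translations of \(\Lambda_L\) form a compact set, and the integral defining
\(\Delta_R(0)\) is continuous on it. Its zero sets are nonempty, compact and
decreasing in \(R\). They have a common point \(T\), and \(f=Tf_*T^{-1}\)
almost everywhere. The orthogonality principle on a period cell then forces
\(g=Tg_*T^{-1}\) almost everywhere.

\emph{(b), (c)} Translate \((f_*,g_*)\) by a uniformly chosen point of \(H_L\).
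The mean cost is \(\Jh\) under any prior, so \(J^\star\le\Jh\).

Let \(p\) be the density of \(P\). The sets \(\Omega_t=\{p>t\}\), for
\(0<t<\max p\), are ellipses. By Steiner's formula and the coarea formula,
\[
\int_0^{\max p}|\Omega_t^+\setminus\Omega_t|\,dt
=2L\int|\nabla p|+4\pi L^2\max p
\le\frac{2\sqrt2L}\sigma+\frac{2L^2}{\sigma^2}\le\frac{5L}\sigma .
\]
Apply \eqref{eq:window} to \(\Omega_t\) and integrate in \(t\). For every pair,
\[
J(f,g)\ \ge\ \Jh+c_kR^{-6}\,\E\,\Delta_R(X)^2-\frac{5k^2L^3}\sigma .
\]
Together with \(J^\star\le\Jh\), this proves (b) and (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Consider a scalar pair. The dichotomy \eqref{eq:gap} holds for
\(f(\{w\le\bar w\})\). Choose one point from each class to form an
\(\ell\)-separated set \(\mathcal C\). For every \(x\),
\[
w(x)\ge k^2\min\{\dist(x,\mathcal C),\ell/2\}^2-k^2L\rho .
\]
The squared minimum has mean \(\ell^2/12\) on each interval of length \(\ell\)
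centered in \(\mathcal C\), and it equals \(\ell^2/4\) elsewhere. Its integral
over any interval \(I\) is thus at least \((|I|-2\ell)\ell^2/12\). Integrating
over the superlevel sets of the Gaussian density gives, for \(\sigma\ge L\),
\[
J_1^\star\ge\tfrac1{12}k^2L^2\bigl(1-L/\sigma-o(1)\bigr).
\]
If \(\sigma\ge7L\) and \(k_0\) is small enough, then
\(2J_1^\star\ge(\frac17-o(1))k^2L^2>\Jh\ge J_2^\star\), because
\(\frac17>\frac5{36}\). Product controllers now give
\(J_d^\star\le J_2^\star+(d-2)J_1^\star<d\,J_1^\star\).

For a matching scalar upper bound, use a randomly shifted uniform quantizer of
spacing \(L\) and decode to the nearest level. Its control cost is
\(k^2L^2/12\). Its estimation cost is at most
\(4\,\E[N^2;|N|\ge L/2]=O(k^2)\), by \eqref{eq:scales}. So
\(2J_1^\star\sim k^2L^2/6\) when \(k\to0\) and \(\sigma/L\to\infty\). In the
same limit, Theorem~\ref{thm:main}(b) gives \(J_2^\star\sim5k^2L^2/36\).
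\end{proof}

\section{Conclusion}\label{sec:conclusion}

For small \(k\) and a flat prior, the planar counterexample is solved by a
hexagonal sloped quantizer, and optimal controllers for wide Gaussian priors
are locally close to it. The estimation cost forces the actions into separated
clusters, and the control cost packs those clusters hexagonally. The convexity
of the error between neighbouring clusters then rules out any remaining strain.

Three questions remain open.
\begin{itemize}
\item \emph{The range of \(k\).} We give no numerical value for \(k_0\). In
particular, our results do not decide the case \(k=0.2\), \(\sigma=5\) computed
in \cite{Zhu}.
\item \emph{Global order.} Theorem~\ref{thm:main}(c) allows grains of different
orientations. We do not know whether a wide Gaussian prior selects a single
orientation.
\item \emph{Higher dimensions.} The separation \eqref{eq:gap} holds in every
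dimension, but Lemma~\ref{lem:pack} is planar. The natural first step is to
find the sphere packing with the least mean squared distance from a point of
space to the nearest center.
\end{itemize}

\appendix
\section{Proof of the Remainder Bounds}\label{app}

We prove Lemma~\ref{lem:rem}. For \(j\in S_n\), write
\(p_j=m_j\phi(z-y_j)e^{a_j}\) and \(\gamma_j=y_j+b_j\). Put
\(\chi(\xi)=\exp((z-y_j)\cdot\xi-|\xi|^2/2)-1\). Since profiles have barycenter
zero,
\[
e^{a_j}=1+\frac1{m_j}\int\chi\,d\nu_j,\qquad
b_j=\frac{e^{-a_j}}{m_j}\int\xi\,\chi\,d\nu_j,\qquad
|a_j|\le\rho(1+|z-y_j|).
\]
Let \(\Theta=e^{C(|z-y_i|+nL)}\). Say that a quantity has \emph{size} \(Z\) if
its \(t\)-derivative of order \(q\) is bounded by \(\delta^q\Theta Z\) for
\(q=0,1,2\). The bounds with \(q=0\) below need no lower bound on the masses.

\emph{Pointwise bounds.} Along the path, absorb the rotation into \(\chi\). On
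\(\Ball(0,\rho)\), the function \(\chi\) then has size \(\rho\), and its
gradient in \(\xi\) has size \(1\). Also \(m_j\ge1\), and \(m_j\) is affine in
\(t\) with slope at most \(\delta\). By the definition of \(\|h_j\|\), it
follows that \(a_j\) has size \(\rho\) and \(b_j\) has size \(\rho^2\).

Hence \(|\gamma_i-\gamma_j|^2\) has size \(1\). The derivatives of order
\(q=1,2\) of \(\log p_j\) are at most \(\delta^q\Theta\), and so are those of
\(\log p_S\), where \(p_S=\sum_{j\in S}p_j\). Any product or quotient \(\Pi\)
of a bounded number of such sums therefore has size \(\Pi\).

\emph{Gaussian integrals.} Completing the square gives, for \(j,l\in S_n\),
\begin{equation}\label{eq:gauss}
\int\Theta\sqrt{p_ip_l}\le e^{CnL-r_{il}^2/8},\qquad
\int\Theta\,(p_ip_jp_l)^{1/3}\le e^{CnL-(r_{ij}^2+r_{il}^2+r_{jl}^2)/18}.
\end{equation}
The same Gaussian bounds justify differentiation under the integrals below. In
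particular, the derivative at \(t=0\) is linear in \((u,\theta,h)\).

\emph{The case \(n\ge2\).} The difference \(M_i^{(n)}-M_i^{(n-1)}\) is a sum of
\(O(n^2)\) integrals. Their integrands are
\[
\frac{p_ip_l}{2p_{S_n}}|\gamma_i-\gamma_l|^2
\qquad\text{and}\qquad
-\frac{p_ip_jp_l}{2p_{S_{n-1}}p_{S_n}}|\gamma_i-\gamma_j|^2,
\]
with \(l\in S_n\setminus S_{n-1}\) and \(j\in S_{n-1}\setminus\{i\}\). Both
fractions are at most \(\min(p_i,p_l)\le\sqrt{p_ip_l}\). Since
\(r_{il}^2>(n-\frac12)L^2\), \eqref{eq:gauss} bounds the derivative of order
\(q\) by \(\delta^qk^{2n-1}e^{CnL}\le\delta^q\eps_n\).

\emph{The case \(n=1\).} There are three kinds of terms.
\begin{enumerate}
\item We have \(\mmse(\mu_i)-\int|\xi|^2d\nu_i=-\int p_i|b_i|^2\). The
integrand has size \(\rho^4p_i\), which gives \(\delta^qk^4e^{CL}\).
\item Replacing the denominator \(p_{S_1}\) by \(p_i+p_j\) in the term of \(j\)
produces fractions \(p_ip_jp_l/((p_i+p_j)p_{S_1})\) with distinct \(i,j,l\).
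Each is at most \(\min(p_i,p_j,p_l)\). By \eqref{eq:gauss}, they give
\(\delta^qe^{-L^2/6+CL}\le\delta^qk^{8/3}e^{CL}\).
\item It remains to compare \(\int p_ip_j|\gamma_i-\gamma_j|^2/(p_i+p_j)\) with
\(B(m_i,m_j,r_{ij})\). Multiply \(a_i,a_j,b_i,b_j\) by a parameter in
\([0,1]\). At the value \(0\) the integral is \(B(m_i,m_j,r_{ij})\). The
derivative of the integrand in this parameter has size \(\rho\sqrt{p_ip_j}\),
which gives \(\delta^qk^3e^{CL}\).
\end{enumerate}
Each of these bounds is at most \(\delta^q\eps_1\). \qed

\end{document}
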